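# Identification and Uniform Estimation of Nonparametric ARCH-Models from Temporally Aggregated Data

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Consider an ARCH(q)-model whose conditional variance is an unknown smooth function of past squared returns and whose innovations have a smooth positive density. Only realized variances, that is, sums of m ≥ 2 consecutive squared returns, are observed. We show that the variance function is identified for q = 1, and for q = 2 if the innovation density is known. Identification fails for some densities if q = 3 and for all if q ≥ 4. For q = 1, a known innovation density and Hölder smoothness β > 1, a modified kernel estimator converges uniformly on compact sets at the rate $(\log n/n)^{\beta/(2\beta+m)}$ for every stationary solution. For normal innovations this rate is minimax. Sums of the returns themselves identify first order models with a volatility ceiling and known light-tailed innovations, but in the normal case they admit no polynomial minimax rate.

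JEL Classification Numbers: C14, C22

Keywords: ARCH(q)-model, temporal aggregation, realized variance, identification, kernel estimation.

## Chapter 1. Introduction

CRON (1995) proved the uniform consistency of a modified kernel estimator in the ARCH(q) model of ENGLE (1982), without mixing conditions or fourth moments of the returns. His aim was to recover the data generating process in nonparametric models. That programme has been carried out under various assumptions, for instance by MASRY/TJØSTHEIM (1995), HÄRDLE/TSYBAKOV (1997) and DENG/SHEN/CHAN (2026).

These papers assume that the data are recorded at the frequency at which the model operates. If only totals over m periods are recorded, neither the regressor nor the dependent variable is observed, and the totals are in general not Markovian. It is then unclear whether even infinitely many observations determine the model.

For parametric volatility models, aggregation was studied by DROST/NIJMAN (1993) and MEDDAHI/RENAULT (2004). The closest nonparametric results concern three other situations. HANSEN/SCHEINKMAN/TOUZI (1998) and GOBET/HOFFMANN/REISS (2004) observe the state of a scalar diffusion at a low frequency and exploit reversibility. COMTE/GENON-CATALOT/ROZENHOLC (2009) observe integrals of a diffusion over shrinking intervals. LINTON/WHANG (2002) and MEISTER (2007) treat sums over groups without serial dynamics. We know of no corresponding result for sums of a fixed number of consecutive values of a nonparametric Markov process.

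We obtain the following answers for every m ≥ 2. Throughout, the innovations have a smooth positive density. In the first three statements the conditional variance is a smooth function of past squared returns.

1. Realized variances identify the variance function and the law of the squared innovations if q = 1. They identify the variance function if q = 2 and the innovation density is known. More generally, block sums identify every first order Markov chain on the half-line with a positive $C^2$ transition density (Theorem 1).
2. Two lags are the limit. Identification fails for some innovation densities if q = 3, and for all of them if q ≥ 4 (Theorem 2).
3. For q = 1, a known innovation density and smoothness β > 1, the variance function of any stationary solution can be estimated uniformly on compact sets at the rate $(\log n/n)^{\beta/(2\beta+m)}$. No mixing condition or moment of the returns is needed. For normal innovations the rate is minimax (Theorems 4 and 5). By comparison with STONE (1982), aggregation over m periods is exactly as costly as a regression on m variables.
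4. Aggregated returns behave differently. They identify a first order model if the innovation law is known and has all exponential moments, and the volatility is bounded away from zero and equals its finite supremum on a half-line. Without such conditions identification can fail. With them, and with normal innovations, no polynomial minimax rate is attainable (Theorem 3).

Three questions remain open: identification for q = 3 with normal innovations, identification of unbounded volatility functions from returns alone, and the rates for q = 2 or an unknown innovation density.

The main idea is that a small realized variance forces every return in its block to be small. The law of the aggregates therefore depends on the model in a triangular way, and the model can be recovered layer by layer from the origin outwards. Such a structure is familiar from the autoconvolution equation (GORENFLO/HOFMANN (1994)), which corresponds to independent summands.

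Chapter 2 introduces the model and the basic convolution formula. Chapter 3 treats identification. Chapter 4 constructs the estimator and proves its optimality. Auxiliary facts are collected in the Appendix.

## Chapter 2. The ARCH(q) Model under Aggregation

### 2.1 Basic assumptions and block sums

We consider the equation

$$\eta_t=\epsilon_t\sqrt{h_t},\qquad y_t:=\eta_t^2,\qquad t\ge1, \tag{2.1}$$

where $h_t$ is a function of $\eta_{t-1},\dots,\eta_{t-q}$. A *solution* may have any initial values that are independent of the innovations. Stationarity is assumed only where it is mentioned.

**(A.1)** *The $\epsilon_t$ are i.i.d. with mean zero, variance one and a positive, infinitely differentiable density $f$.*

**(A.2)** *$h_t=h(y_{t-1},\dots,y_{t-q})$, where $h$ is positive and twice continuously differentiable on $[0,\infty)^q$.*

Fix an integer $m\ge2$. The realized variance and the aggregated return of block $k$ are

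$$S_k:=\sum_{t=(k-1)m+1}^{km}y_t,\qquad X_k:=\sum_{t=(k-1)m+1}^{km}\eta_t .$$

For $c>0$ put $e_c(u):=u^{c-1}/\Gamma(c)$ if $u>0$, and $e_c(u):=0$ otherwise. Under (A.1) the density of $\epsilon_t^2$ is $e_{1/2}(y)g(y)$, where

$$g(y)=\tfrac{\sqrt\pi}{2}\{f(\sqrt y)+f(-\sqrt y)\}.$$

The function $g$ is positive and smooth on $[0,\infty)$, because a smooth even function is a smooth function of the square (WHITNEY (1943)). Given $h_t=v$, the density of $y_t$ is

$$e_{1/2}(y)\,\kappa(v,y),\qquad \kappa(v,y):=v^{-1/2}g(y/v). \tag{2.2}$$

In particular $\partial_v\log\kappa(v,0)=-1/(2v)<0$.

### 2.2 Aspects of distribution theory

We have $e_c*e_d=e_{c+d}$. Convolution with $e_c$ in any coordinate is injective on locally finite signed measures on an orthant, since a further convolution turns it into repeated integration.

Fix $a\in(0,1]$ and write $e:=e_a$. For ARCH models $a=1/2$. On $[0,\infty)^d$ we use the following notation.

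- $\mathbf e(y):=\prod_i e(y_i)$, $|y|:=\sum_iy_i$, and $\mathbf 1_j$ is the $j$-th unit vector.
- For $I\subset\{1,\dots,d\}$, $\partial_I:=\prod_{i\in I}\partial_i$, and $\lambda_I$ is Lebesgue measure on the face of vectors that vanish outside $I$. Thus $\lambda_\emptyset=\delta_0$.
- $\mathcal W$ is the algebra of functions $V$ for which all $\partial_IV$ exist and are continuous. We put $\|V\|_s:=\max_I\sup_{|y|\le s}|\partial_IV(y)|$.

Proposition 1 in the Appendix provides probability measures $\nu_t$ on $[t,\infty)$, with $\nu_0=\delta_0$, such that

$$e\cdot1_{(t,\infty)}=e*\nu_t,\qquad \int_0^\infty\nu_t\,dt=a\cdot\text{Lebesgue measure}. \tag{2.3}$$

For a vector $t$ let $\nu_t:=\bigotimes_i\nu_{t_i}$.

**Lemma 1**

*Let $V\in\mathcal W$.*

*(i) For $w\in[0,\infty)^d$ define the signed measure*

$$N_w:=\sum_I\int\partial_IV(w+t)\,\nu_t\;\lambda_I(dt).$$

*Then $V(w+z)\,\mathbf e(z)=(\mathbf e*N_w)(z)$. On the set $\{z:|w+z|\le s\}$,*

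$$|N_w-V(w)\delta_0|\le\|V\|_s\sum_{I\ne\emptyset}\lambda_I. \tag{2.4}$$

*(ii) Let $a=1/2$, $d=m$ and $\gamma:=(m-1)/2$, and let $\varphi$ be measurable and locally bounded. The image of $\varphi(y_j)V(y)\mathbf e(y)\,dy$ under $y\mapsto|y|$ has the density $e_\gamma*B$, where for $s\le R$*

$$|B(s)-e(s)\varphi(s)V(s\mathbf 1_j)|\le C(m,R)\,\|V\|_R\int_0^se(u)|\varphi(u)|\,du .$$

**Proof:**

(i) The fundamental theorem of calculus, applied in each coordinate, gives

$$V(w+z)=\sum_I\int\partial_IV(w+t)\prod_{i\in I}1_{\{t_i<z_i\}}\,\lambda_I(dt).$$

Multiply by $\mathbf e(z)$ and use the first identity in 2.3. Since $\nu_t$ is carried by $\{z\ge t\}$, only vectors with $|w+t|\le s$ contribute on the set considered. The second identity in 2.3 now gives 2.4.

(ii) Fix $y_j=u$ and apply (i), with $w=0$, to the other $m-1$ variables. Their image under summation is $e_\gamma*\{V(u\mathbf 1_j)\delta_0+n_u\}$, where $n_u$ has a density bounded by $C\|V\|_R$ on $[0,R-u]$. Shift by $u$ and integrate against $e(u)\varphi(u)\,du$. ■

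## Chapter 3. Identification in Aggregated ARCH Models

We say that a distribution *determines* a quantity if any two solutions that share this distribution also share the quantity. Their initial laws may differ.

### 3.1 Realized variances

**Theorem 1 (Identification)**

*(i) Fix $a\in(0,1]$. Let $(y_t)_{t\ge0}$ be a Markov chain on $[0,\infty)$ with transition density $e_a(y)k(x,y)$, where $k$ is positive and $C^2$ on $[0,\infty)^2$. Then the law of $(S_1,S_2,S_3)$ determines $k$.*

*(ii) Suppose that (A.1) and (A.2) hold with $q=1$. Then the law of $(S_1,S_2,S_3)$ determines $h$ and the law of $\epsilon_t^2$.*

*(iii) Suppose that (A.1) and (A.2) hold with $q=2$ and that $f$ is known. Then the law of $(S_1,S_2,S_3)$ determines $h$.*

**Proof:**

Part (ii) follows from (i) with $k(x,y)=\kappa(h(x),y)$, because $h(x)$ is the mean of the transition law. For (i) and (iii) consider two models with the same law of $(S_1,S_2,S_3)$, and mark the second by a tilde.

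*Step 1 (reduction to a start at zero).*
The event $\{S_1\le\delta\}$ has positive probability. On it, the state at time $m$ is within $\delta$ of zero. By continuity and Scheffé's lemma, the conditional law of $(S_2,S_3)$ converges, as $\delta\downarrow0$, to the law of the first two sums of the chain started at zero. This law is therefore the same in both models.

From now on both chains start at zero. Put $N:=2m$ and write the density of $(y_1,\dots,y_N)$ as $W\mathbf e$, with $W\in\mathcal W$. Let $\Sigma(y)=(s_1,s_2)$ be the pair of block sums. For any locally finite signed measure $\mu$,

$$\Sigma(\mathbf e*\mu)=(e_{ma}\otimes e_{ma})*\Sigma\mu. \tag{3.1}$$

By Lemma 1, $W\mathbf e=\mathbf e*N_0$, and $\Sigma N_0$ has mass $W(0)$ at the origin. Injectivity of the convolution yields

$$W(0)=\tilde W(0). \tag{3.2}$$

*Step 2 (one layer).*
In Steps 3 and 4 we write $W-\tilde W$ as a finite sum of terms $\varphi_i(y_J)V(y)$. Here $V\in\mathcal W$, $J$ consists of one or two adjacent dates, and $\varphi_1,\varphi_2,\varphi_3\in\mathcal W$ are three functions that vanish whenever one of their arguments does. We must show that they vanish identically.

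By Lemma 1, $\varphi_i\mathbf e=\mathbf e*\mu_i$. Only the full index set contributes to $\mu_i$, so $\mu_i$ is carried by the open half-line or the open quadrant. Suppose that not all $\mu_i$ are zero. Let $r\ge0$ be the largest number such that all of them vanish on $\{|w|<r\}$. For $0<\delta\le1$ put

$$Z_i:=|\mu_i|\{|w|\le r+\delta\},\qquad Z:=Z_1+Z_2+Z_3>0 .$$

Let $\mu_i^J$ be $\mu_i$ placed on the coordinates $J$, with all other coordinates zero. Integrating Lemma 1 (i) against $\mu_i^J(dw)$ gives

$$\varphi_i(y_J)V\mathbf e=V\cdot(\mathbf e*\mu_i^J)=\mathbf e*(V\mu_i^J+\text{remainder}).$$

On $\{|y|\le r+\delta\}$ the remainder is dominated by $C\sum_{I\ne\emptyset}|\mu_i^J|*\lambda_I$. If $|w|\ge r$ and $|w+z|\le r+\delta$, then $|z|\le\delta$. Hence the remainder has total variation at most $C\delta Z_i$ on this set. Here and below $C$ does not depend on $\delta$.

The laws of the block sums agree, so 3.1 gives

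$$|M|\{s_1+s_2\le r+\delta\}\le C\delta Z,\qquad M:=\sum_{\text{terms}}\Sigma(V\mu_i^J). \tag{3.3}$$

It suffices to deduce $Z\le C\delta Z$, which is a contradiction for small $\delta$.

*Step 3 (proof of (i)).*
By 3.2 both models have the same value $k_0:=k(0,0)$. Define

$$A(y):=\frac{k(0,y)k(y,0)}{k_0^2},\qquad B(y):=\frac{k_0}{k(y,0)},\qquad H(x,y):=\frac{k_0\,k(x,y)}{k(x,0)k(0,y)} .$$

These functions determine $k$, equal one when an argument is zero, and satisfy

$$W(y)=k_0^N\,B(y_N)\prod_{t\le N}A(y_t)\prod_{t<N}H(y_t,y_{t+1}).$$

Replace the factors one at a time by those of the second model. This gives the required representation, with $\varphi_1=A-\tilde A$, $\varphi_2=B-\tilde B$, $\varphi_3=H-\tilde H$, and with every $V$ strictly positive.

On $\{s_1>0,s_2>0\}$ the measure $M$ consists of a single term, the one with $\varphi_3(y_m,y_{m+1})$. Hence 3.3 gives $Z_3\le C\delta Z$.

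On $\{s_1>0,s_2=0\}$ it consists of $\mu_1$ times a positive continuous function, and of terms involving $\mu_3$. Hence $Z_1\le C\delta Z$.

On $\{s_1=0,s_2>0\}$ it consists of $\mu_2$ times a positive continuous function, and of terms involving $\mu_1$ and $\mu_3$. Hence $Z_2\le C\delta Z$.

*Step 4 (proof of (iii)).*
Now $W(y)=\prod_{t\le N}\kappa(h(y_{t-1},y_{t-2}),y_t)$ with $y_0=y_{-1}=0$, and 3.2 gives $h(0,0)=\tilde h(0,0)$. Write

$$(h-\tilde h)(x,z)=\varphi_1(x)+\varphi_2(z)+\varphi_3(x,z),$$

where $\varphi_1$ and $\varphi_2$ are the restrictions of $h-\tilde h$ to the two axes. Let $W^\theta$ belong to $h^\theta:=\theta h+(1-\theta)\tilde h$. Then

$$W-\tilde W=\sum_{t\le N}(h-\tilde h)(y_{t-1},y_{t-2})\,V_t(y),$$

$$V_t(y):=\int_0^1W^\theta(y)\;\partial_v\log\kappa\big(h^\theta(y_{t-1},y_{t-2}),y_t\big)\,d\theta .$$

By 2.2, $V_t(y)<0$ whenever $y_t=0$.

On the open quadrant only the $\varphi_3$-term with $t=m+2\le N$ contributes to $M$. Its coefficient is strictly negative, so $Z_3\le C\delta Z$.

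For $j\le N-2$ the functions $c_1(u):=V_{j+1}(u\mathbf 1_j)$ and $c_2(u):=V_{j+2}(u\mathbf 1_j)$ do not depend on $j$. Put $c_3(u):=V_N(u\mathbf 1_{N-1})$. All three are continuous and strictly negative. Apart from terms involving $\mu_3$, the restrictions of $M$ to the two positive half-axes are

$$m(c_1\mu_1+c_2\mu_2)\qquad\text{and}\qquad(m-2)(c_1\mu_1+c_2\mu_2)+c_3\mu_1 .$$

Thus 3.3 gives first $Z_1\le C\delta Z$ and then $Z_2\le C\delta Z$. ■

Part (i) has no analogue when every $m$-th value is observed instead. Take a transition density $p(y)\{1+c_1(x)c_2(y)\}$ with $\int pc_1=\int pc_2=\int pc_1c_2=0$. The values $y_m,y_{2m},\dots$ are then i.i.d. with density $p$, whatever $c_1$ and $c_2$ are.

### 3.2 Three and more lags

**Theorem 2 (Failure of identification)**

*(i) Let $q\ge4$ and let $f$ be any density satisfying (A.1). There are distinct smooth functions $h_+,h_-$ with values in $[1/2,3/2]$ whose stationary solutions give $(X_k,S_k)_{k\ge1}$ the same law, for every $m\ge2$.*

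*(ii) Let $q=3$. There are a density satisfying (A.1) and two such functions whose stationary solutions give $(S_k)_{k\ge1}$ the same law, for every $m\ge2$.*

**Proof:**

The variances lie in $[1/2,3/2]$ and $f$ is positive and continuous, so the $q$-step transition satisfies Doeblin's condition. The stationary law is therefore unique and is the limit of the chain started at zero. It suffices to compare these chains over finitely many blocks.

(i) Let $\chi_0,\chi_1$ be smooth bumps supported in $(1,2)$ and $(3,4)$. For small $c>0$ put

$$h_\pm(x_1,\dots,x_q):=1\pm c\,\chi_0(x_4)\prod_{i\le3}\chi_1(x_i)\prod_{i<j\le3}(x_i-x_j).$$

Call four consecutive dates a *pattern* if the first squared return lies in $(1,2)$ and the other three lie in $(3,4)$. Patterns cannot overlap, and $h_t\ne1$ only directly after a pattern. Hence the last three dates of a pattern always have $h_t=1$.

Among these three dates, two adjacent ones belong to the same block. In every pattern, exchange the returns of the first such pair. This map is an involution that preserves Lebesgue measure, the positions of the patterns, and all $X_k$ and $S_k$. It reverses the sign of $h_t-1$ and moves only returns with conditional variance one. It therefore carries the joint density under $h_+$ into that under $h_-$.

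(ii) Choose $f$ so that the density of $\epsilon_t^2$ equals $c/y$ on $[1,6]$ and $c$ on $[10,30]$. For small $c$ this is compatible with (A.1). Choose nonzero smooth functions, bounded by one in absolute value, as follows:

- $\chi_1$ is supported in $(2,3)$ and $\chi_1(6/x)=-\chi_1(x)$;
- $\chi_2$ is supported in $(10,11)$ and $\chi_2(21-z)=-\chi_2(z)$;
- $\chi_3$ is supported in $(36,37)$.

With $(x,y,z):=(y_{t-3},y_{t-2},y_{t-1})$ put

$$h_\pm:=1\pm\tfrac12\chi_1(x)\chi_2(z)\chi_3(x+y+z).$$

A pattern is now a triple with $x\in(2,3)$, $z\in(10,11)$ and $x+y+z\in(36,37)$. Then $y\in(22,25)$, so patterns cannot overlap. The last two dates of a pattern have variance one. The first has conditional density $c/x$ for every variance in $[1/2,3/2]$.

If $x$ and $y$ belong to the same block, replace $x$ by $6/x$ and keep $x+y$ fixed. Otherwise $y$ and $z$ belong to the same block, and we replace $z$ by $21-z$ and keep $y+z$ fixed. Both moves are involutions that preserve the patterns, the block sums and the measure $x^{-1}dx\,dy\,dz$. Both reverse the sign of $h_t-1$. The conclusion follows as in (i). ■

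### 3.3 Aggregated returns

In this section $q=1$ and $h_t=\sigma^2(\eta_{t-1})$, where $\sigma$ is measurable and need not be even. We replace (A.2) by

**(A.3)** *$M(\theta):=E\exp(\theta\epsilon_t)$ is finite for all $\theta$. The function $\sigma$ is bounded, $\inf\sigma>0$, and $\sigma=\sup\sigma$ on some half-line $[x_0,\infty)$.*

Any volatility function that is bounded away from zero and tends to infinity has this form once it is capped, at however high a level.

**Theorem 3 (Aggregated returns)**

*(i) Suppose that (A.1) and (A.3) hold and that $f$ is known. Then the law of $(X_1,X_2)$ determines $\sigma$ almost everywhere.*

*(ii) There are a density satisfying (A.1) and two distinct smooth functions $\sigma$ with values in $[1,3]$ whose stationary solutions give $(X_k)_{k\ge1}$ the same law.*

*(iii) Let $f$ be normal and $\beta>0$. Consider the stationary solutions for which $\sigma^2$ takes values in $[1/2,1]$, equals one outside $[-1,1]$, and has $\beta$-Hölder norm at most 2. They satisfy (A.3). For every $\delta>0$ and all estimators $T_n$ based on $X_1,\dots,X_n$,*

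$$\liminf_{n\to\infty}\ \sup_\sigma P\{|T_n-\sigma^2(0)|>n^{-\delta}\}\ge\tfrac12 .$$

**Proof:**

(i) Let $\underline\sigma$ and $\bar\sigma$ be the infimum and supremum of $\sigma$. Call a function of $\theta$ *negligible* if it is $O(\exp(-c\theta))$ as $\theta\to\infty$, for every $c$. Since $f$ is positive,

$$\vartheta(\theta):=\exp(\theta x_0)/M(\underline\sigma\theta)$$

is negligible. The function $M$ increases on $[0,\infty)$, and convexity of $\log M$ gives

$$M(s\theta)/M(s'\theta)\to0\qquad\text{for }0<s<s'. \tag{3.4}$$

Put $Z_j:=E\exp\{\theta(\eta_1+\dots+\eta_j)\}$. Then $Z_j\ge M(\underline\sigma\theta)Z_{j-1}$. The event $\{\eta_j<x_0\}$ contributes at most $\exp(\theta x_0)Z_{j-1}\le\vartheta Z_j$ to $Z_j$. Off this event the next volatility is $\bar\sigma$. Consequently

$$Z_{j+1}=M(\bar\sigma\theta)\,Z_j\,(1+O(\vartheta)),\qquad j\ge1. \tag{3.5}$$

Let $r(s,z)$ be the expectation of $\exp(zX_1)$ when the first volatility is $s\in[\underline\sigma,\bar\sigma]$. For fixed $z>0$ it is bounded in $s$. By 3.5,

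$$r(s,z)\sim M(sz)M(\bar\sigma z)^{m-1}\qquad(z\to\infty). \tag{3.6}$$

Fix $z>0$ and put $D_z(x):=r(\sigma(x),z)-r(\bar\sigma,z)$. This function is bounded and vanishes for $x\ge x_0$. We have

$$E\exp(\theta X_1+zX_2)-r(\bar\sigma,z)Z_m=E\{\exp(\theta X_1)D_z(\eta_m)\}. \tag{3.7}$$

The right-hand side is $O(\vartheta Z_m)$. Letting $\theta\to\infty$ shows that $r(\bar\sigma,z)$ is determined. By 3.6 and 3.4, so is $\bar\sigma$.

Split the right-hand side of 3.7 according to whether $\eta_{m-1}\ge x_0$. It equals

$$Z_{m-1}\Big\{\int\exp(\theta x)D_z(x)\,\bar\sigma^{-1}f(x/\bar\sigma)\,dx+O(\vartheta\exp(\theta x_0))\Big\}.$$

By 3.5, $Z_{m-1}$ is determined up to a factor $1+O(\vartheta)$. Hence the integral is determined up to a negligible error. By Proposition 2, $D_z$ is determined almost everywhere. Thus, for almost every $x$, the numbers $r(\sigma(x),z)$, $z\in\mathbb N$, are determined. Now 3.6 and 3.4 determine $\sigma(x)$.

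(ii) Let $f$ be proportional to $(\sin x/x)^4+(\sin\pi x/(\pi x))^4$, rescaled to variance one. Its characteristic function $\hat f$ is $C^2$ and vanishes outside some interval $[-B,B]$. Take $\omega>2B$ and $\sigma_\alpha(x):=2+\cos(\omega x+\alpha)$. For $\psi\in C^2[1,3]$ and $s\in[1,3]$ define

$$(T_\alpha(u)\psi)(s):=E\{\exp(ius\epsilon_t)\,\psi(\sigma_\alpha(s\epsilon_t))\}=\sum_{k\in\mathbb Z}\psi_k\exp(ik\alpha)\hat f(s(u+k\omega)),$$

where $\psi_k$ are the Fourier coefficients of $\psi(2+\cos\cdot)$. At most one index $k=k(u)$ contributes. Hence $T_\alpha(u)=\exp(ik(u)\alpha)T_0(u)$, and $T_{2\pi/m}(u)^m=T_0(u)^m$.

Given the first volatility $s$, the characteristic function of $(X_1,\dots,X_n)$ is $(T_\alpha(u_1)^m\cdots T_\alpha(u_n)^m1)(s)$. The case $u=0$ shows that the stationary law of the volatility does not depend on $\alpha$. So $\sigma_0$ and $\sigma_{2\pi/m}$ have the required property.

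(iii) Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For $\alpha\in\{0,2\pi/m\}$, $\omega\ge1$ and a small fixed $c$, the functions

$$\sigma_\alpha^2(x):=1-c\,\omega^{-\beta}\chi(x)\{1+\cos(\omega x+\alpha)\}$$

belong to the class. At zero they differ by a fixed multiple of $\omega^{-\beta}$.

Given the first variance, the density of $(\eta_1,\dots,\eta_{m+1})$ has the form $\Psi(x;\omega x_1+\alpha,\dots,\omega x_m+\alpha)$. Here $\Psi$ is smooth and periodic in its last $m$ arguments. All its derivatives decay rapidly in $x$, uniformly in $\omega$ and in the first variance. Expand it in a Fourier series with coefficients $\Psi_k(x)$, $k\in\mathbb Z^m$.

Terms with $k_1=\dots=k_m$ are the same for both values of $\alpha$. If $k_i\ne k_j$, integrate by parts $r$ times in the direction $\mathbf 1_i-\mathbf 1_j$, which preserves the block sum. The term then contributes at most $\omega^{-r}\|(\partial_i-\partial_j)^r\Psi_k\|_{L_1}$ to the $L_1$-norm of the density of $(X_1,\eta_{m+1})$. These norms are summable in $k$. So the two laws of $(X_1,\eta_{m+1})$ differ by at most $C_r\omega^{-r}$ in total variation, for every $r$.

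Later blocks depend on the first only through $\eta_{m+1}$. Changing $\alpha$ in one block at a time therefore bounds the distance between the laws of $2n$ block sums, from a common start, by $2nC_r\omega^{-r}$. By Doeblin's condition the last $n$ blocks are within $o(1)$ of stationarity, uniformly in $\omega$. Take $\omega=n^{\delta/(2\beta)}$ and $r$ large. The stationary laws of $(X_1,\dots,X_n)$ then merge in total variation, while the values $\sigma_\alpha^2(0)$ eventually differ by more than $2n^{-\delta}$. ■

## Chapter 4. Consistency Results

### 4.1 Basic assumptions and a nonparametric filter

We return to realized variances, with $e=e_{1/2}$ and $\gamma=(m-1)/2$. Fix $\beta>1$, $L\ge2$ and $R>0$. Let $\mathcal H$ be the class of measurable functions $h:[0,\infty)\to[1/L,\infty)$ whose $\beta$-Hölder norm on $[0,R]$, including the supremum norm, is at most $L$. Nothing more is required beyond $R$.

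**Working Hypothesis 1**

*The data $S_1,\dots,S_{n+1}$ come from a solution of 2.1 with $h_t=h(y_{t-1})$ and $h\in\mathcal H$. Assumption (A.1) holds and $f$ is known.*

**(K.1)** *$K$ is an infinitely differentiable probability density supported in $[0,1]$.*

**(K.2)** *The bandwidth is $b=b_n:=(\log n/n)^{1/(2\beta+m)}$.*

The **modified kernel** is the fractional derivative $K^*:=e_{m-\gamma}*K^{(m)}$. It is Lipschitz, vanishes on the negative axis, and is $O(u^{-\gamma-1})$ at infinity. With $K_b(u):=b^{-1}K(u/b)$ and $K_b^*(u):=b^{-\gamma-1}K^*(u/b)$ we have

$$e_\gamma*K_b^*=K_b. \tag{4.1}$$

The **truncation function** is $\phi(s):=1_{\{s\le\tau\}}/e_{m/2+1}(\tau)$, where $\tau\le R$ is the constant of Lemma 2 below. Define

$$\hat F(s):=\frac1n\sum_{k=1}^nK_b^*(s-S_k),\qquad\hat G(s):=\frac1n\sum_{k=1}^n\phi(S_{k+1})K_b^*(s-S_k).$$

We treat the law of the first value in a block as a nuisance parameter. This is what makes mixing conditions unnecessary. Let $\mathcal P$ be the set of mixtures $p=\int\kappa(v,\cdot)\,\pi(dv)$, with $\pi$ a probability measure on $[1/L,\infty)$. By 2.2, $p(0)$ is uniformly bounded, and so is each derivative of $p/p(0)$ on $[0,R]$. For $(p,h)\in\mathcal P\times\mathcal H$ put

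$$W(y):=p(y_1)\prod_{t=1}^{m-1}\kappa(h(y_t),y_{t+1}),\qquad Q(x):=E\prod_{t=0}^{m-1}\kappa(h(Y_t),Y_{t+1}).$$

Here $Y_0=x$, and $(Y_1,\dots,Y_m)$ has density proportional to $\mathbf e$ on $\{|y|\le\tau\}$. Thus $Q(x)=E\{\phi(S_2)\mid y_m=x\}$.

Let $F$ and $G$ be the densities of the images of $W\mathbf e$ and $Q(y_m)W\mathbf e$ under $y\mapsto|y|$. On $[0,R]$ they depend only on the restrictions of $p$ and $h$ to $[0,R]$. Write $[\psi]_s:=\sup_{[0,s]}|\psi|$ and

$$D(p,h):=[\hat F-K_b^**F]_R+[\hat G-K_b^**G]_R. \tag{4.2}$$

The estimator $(\hat p_n,\hat h_n)$ minimizes $D$ over $\mathcal P\times\mathcal H$ up to $b^\beta$. For measurability, take the first such pair from a countable set that is dense for uniform convergence on $[0,R]$.

### 4.2 Stability and stochastic error

In this section and the next, constants depend only on $f,m,\beta,L,R$ and $K$.

**Lemma 2 (Stability)**

*There are positive constants $\tau$, $b_0$ and $C$ such that, for $b\le b_0$ and all $(p,h),(\tilde p,\tilde h)\in\mathcal P\times\mathcal H$,*

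$$[h-\tilde h]_R\le\frac{C}{p(0)}\,(D_0+b^\beta),\qquad D_0:=[K_b^**(F-\tilde F)]_R+[K_b^**(G-\tilde G)]_R .$$

**Proof:**

Put $\Delta h:=h-\tilde h$, $\Delta p:=(p-\tilde p)/p(0)$ and $\Delta Q:=Q-\tilde Q$. Let

$$d(s):=[\Delta h]_s+[\Delta p]_s,\qquad I(s):=\int_0^se(u)\,d(\max(u,\tau))\,du,$$

and let $\Lambda$ be the sum of the $C^1[0,R]$-norms of $\Delta h$ and $\Delta p$. The constants below are uniform in all sufficiently small $\tau$.

*Step 1.*
By 2.2, $-\partial_v\kappa$ is bounded away from zero on $[1/L,L]\times[0,\tau]$. Replacing the factors of $Q$ one at a time gives

$$\Delta Q(x)=-c(x)\Big\{\Delta h(x)+\int\Delta h\,d\rho_x\Big\},\qquad x\le R. \tag{4.3}$$

Here $1/C\le c(x)\le C$, and $\rho_x$ is a positive measure on $[0,\tau]$ of mass at most $C$. Both are $C$-Lipschitz in $x$, the measure in total variation. For $x\le\tau$ it follows that

$$\Big|\Delta h(x)+\int\Delta h\,d\rho_0\Big|\le C[\Delta Q]_\tau+C\tau[\Delta h]_\tau=:\theta .$$

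Integration against the positive measure $\rho_0$ gives $|\int\Delta h\,d\rho_0|\le\theta$. Hence $[\Delta h]_\tau\le2\theta$, and for small $\tau$ this yields $[\Delta h]_\tau\le C[\Delta Q]_\tau$. Returning to 4.3, we obtain

$$C^{-1}[\Delta h]_s\le[\Delta Q]_s\le C[\Delta h]_s,\qquad\tau\le s\le R. \tag{4.4}$$

*Step 2.*
Telescope $(W-\tilde W)/p(0)$ so that every term containing $\Delta h$ carries the factor $p/p(0)$. We get one term $\Delta p(y_1)V(y)$ and terms $\Delta h(y_t)V(y)$ with $t\le m-1$. All of them have $\|V\|_R\le C$. Lemma 1 (ii) gives, on $[0,R]$,

$$(F-\tilde F)/p(0)=e_\gamma*\{e\Phi_1+O(I)\},\qquad\Phi_1=c_1\Delta p+c_2\Delta h. \tag{4.5}$$

The functions $c_1,c_2$ are bounded in $C^1$, and

$$c_1(s)=\kappa(\tilde h(s),0)\,\kappa(\tilde h(0),0)^{m-2}\ge1/C .$$

Next write

$$WQ(y_m)-\tilde W\tilde Q(y_m)=(W-\tilde W)\tilde Q(y_m)+W\Delta Q(y_m).$$

In the first summand the distinguished variable of Lemma 1 (ii) is never $y_m$. Its leading term is therefore that of 4.5 multiplied by the constant $\tilde Q(0)$. Hence

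$$(G-\tilde G)/p(0)=e_\gamma*\{e\,\tilde Q(0)\Phi_1+e\Phi_2+O(I)\},\qquad\Phi_2=c_3\Delta Q, \tag{4.6}$$

where $c_3(s)=W(s\mathbf 1_m)/p(0)\ge1/C$. Both $\Phi_i$ have Lipschitz constant at most $C\Lambda$.

*Step 3.*
Let $b\le\tau$. For $b\le x\le R$ we have $(K_b*e)(x)\ge e(R)$ and

$$(K_b*(e\Phi_i))(x)=(K_b*e)(x)\{\Phi_i(x)+O(b\Lambda)\}.$$

For $x<b$ we have $\Phi_i(x)=\Phi_i(b)+O(b\Lambda)$. Also $K_b*I\le I$, since $I$ is increasing. Convolve 4.5 and 4.6 with $K_b^*$, and use 4.1 and 4.4. For $\tau\le s\le R$ this gives

$$d(s)\le C([\Phi_1]_s+[\Phi_2]_s)\le C\{D_0/p(0)+b\Lambda+I(s)\}.$$

Since $I(\tau)=2\sqrt{\tau/\pi}\,d(\tau)$, we can fix $\tau$ so small that this term is absorbed by the left-hand side at $s=\tau$. Gronwall's inequality on $[\tau,R]$ then yields

$$d(R)\le C\{D_0/p(0)+b\Lambda\}. \tag{4.7}$$

*Step 4.*
The $\beta$-Hölder norms of $\Delta h$ and $\Delta p$ are at most $C/p(0)$. The standard interpolation inequality for Hölder norms gives

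$$\Lambda\le C\{\ell^{-1}d(R)+\ell^{\beta-1}/p(0)\},\qquad0<\ell\le R .$$

Take $\ell$ to be a sufficiently large fixed multiple of $b$ and insert this bound in 4.7. ■

**Lemma 3**

*Suppose that Working Hypothesis 1, (K.1) and (K.2) hold. Let $v_k:=h_{(k-1)m+1}$ and $p_n:=n^{-1}\sum_{k\le n}\kappa(v_k,\cdot)\in\mathcal P$. For all large $n$,*

$$P\{D(p_n,h)\le Cb^\beta\}\ge1-1/n .$$

**Proof:**

Condition the $k$-th summands of $\hat F(s)$ and $\hat G(s)$ on the past before block $k$. Their conditional means are $K_b^**F(s)$ and $K_b^**G(s)$, computed for the pair $(\kappa(v_k,\cdot),h)$. Since $F$ and $G$ are linear in $p$, the two differences in $D(p_n,h)$ are averages of conditionally centred variables. Taken separately over even and odd $k$, these are martingale differences.

They are bounded by $Cb^{-\gamma-1}$. The conditional density of $S_k$ on $[0,R]$ is at most $Ce_{m/2}$, which is bounded there because $m\ge2$. Their conditional variances are therefore at most $C\int(K_b^*)^2\le Cb^{-m}$.

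We have $\log n=o(nb)$. By Proposition 3 (i), the averages are at most

$$C\sqrt{\log n/(nb^m)}=Cb^\beta$$

simultaneously on a grid of any fixed polynomial size, with probability at least $1-1/n$. Their Lipschitz constants in $s$ are $O(b^{-\gamma-2})$, so a sufficiently fine grid gives the bound on all of $[0,R]$. ■

### 4.3 Uniform consistency

**Theorem 4 (Uniform Consistency)**

*Suppose that Working Hypothesis 1, (K.1) and (K.2) hold, and put $w_n:=n^{-1}\sum_{k\le n}v_k^{-1/2}$. There are constants $C$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-1/n$,*

$$\sup_{0\le x\le R}|\hat h_n(x)-h(x)|\le\frac C{w_n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+m)}. \tag{4.8}$$

*(i) For every strictly stationary solution the error is $O_P((\log n/n)^{\beta/(2\beta+m)})$.*

*(ii) Its expectation is at most $C(\log n/n)^{\beta/(2\beta+m)}$, uniformly over all solutions with $\sup_tE\eta_t^2\le L$.*

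**Proof:**

On the event of Lemma 3, both $D(p_n,h)$ and $D(\hat p_n,\hat h_n)$ are at most $Cb^\beta$. For these two pairs the triangle inequality gives $D_0\le Cb^\beta$. Since $p_n(0)=g(0)w_n$, Lemma 2 yields 4.8.

(i) By the ergodic theorem, $w_n$ converges almost surely to a conditional expectation of the positive bounded variable $v_1^{-1/2}$. This limit is positive.

(ii) Jensen's inequality gives $E(1/w_n)\le n^{-1}\sum_kE\sqrt{v_k}\le\sqrt L$. On the exceptional event the error is at most $L$. ■

### 4.4 Optimality of the rate

**Theorem 5 (Lower bound)**

*Let $f$ be normal. There is $c>0$ such that, for all large $n$ and every estimator $T_n$ based on $S_1,\dots,S_{n+1}$,*

$$\sup E\sup_{0\le x\le R}|T_n(x)-h(x)|\ge c\Big(\frac{\log n}n\Big)^{\beta/(2\beta+m)}.$$

*The outer supremum is taken over the strictly stationary solutions with $h\in\mathcal H$ and $E\eta_t^2\le L$.*

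**Proof:**

*Step 1 (hypotheses).*
The law of the aggregates is nonlinear in $h$, so a perturbation with vanishing moments is not enough. We compare perturbations of opposite sign, built from the classical Prouhet signs. Put $r:=m+1$ and define $\xi_i\in\{-1,1\}$ by

$$\sum_{0\le i<2^r}\xi_iz^i=\prod_{0\le l<r}(1-z^{2^l}).$$

Then $\sum_i\xi_i\psi(u+ib)$ is an $r$-fold finite difference of $\psi$, so that

$$\Big|\sum_i\xi_i\psi(u+ib)\Big|\le Cb^r\sup_{[u,u+(2^r-1)b]}|\psi^{(r)}|. \tag{4.9}$$

Let $\chi\ge0$ be smooth and supported in $(0,1)$, with maximum one. Choose $M\asymp1/b$ disjoint intervals $(u_j,u_j+2^rb)$ in $[R/2,R]$. With $A:=c_0b^\beta$ put

$$h^{(0)}(u):=1+A\sum_{j=1}^M\sum_i\xi_i\,\chi\Big(\frac{u-u_j}b-i\Big).$$

Let $h^{(j)}$ arise by reversing the sign of the $j$-th group of bumps. For small $c_0$ these functions belong to $\mathcal H$ and have derivatives bounded by one. By Doeblin's condition they have stationary solutions, and these satisfy $E\eta_t^2\le L$. Their mutual distances are $2A$. By Proposition 3 (ii) it suffices to show that the laws $P_j$ of the data satisfy

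$$KL(P_j,P_0)\le C+CnA^2b^m, \tag{4.10}$$

with $C$ independent of $c_0$. Indeed $nA^2b^m=c_0^2\log n$, while $\log M\asymp\log n$.

*Step 2 (a Markovian enlargement of the data).*
Let $\rho:=1/200$. Generate the first return of block $k$ as $\zeta_k$ plus an independent $N(0,1-\rho)$ variable, where $\zeta_k$ is conditionally $N(0,v_k-1+\rho)$. Revealing the $\zeta_k$ can only increase the divergence.

Given $\zeta_k=\zeta$, the pair $(S_k,\zeta_{k+1})$ is independent of the earlier data. Its density at $(s,\zeta')$ is $\exp(-s/2)$ times the density at $s$ of the image of $W\mathbf e$ under summation, where

$$W(y)=p_\zeta(y_1)\prod_{t<m}\bar\kappa(h(y_t),y_{t+1})\cdot\mathsf n(h(y_m),\zeta').$$

Here $\bar\kappa(v,y):=(2v)^{-1/2}\exp\{y/2-y/(2v)\}$, $\mathsf n(v,\cdot)$ is the $N(0,v-1+\rho)$ density, and

$$p_\zeta(y):=\bar\kappa(1-\rho,y)\exp\Big\{-\frac{\zeta^2}{2(1-\rho)}\Big\}\cosh\frac{\zeta\sqrt y}{1-\rho}.$$

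The power series shows that the $l$-th derivative of $\cosh(c\sqrt y)$ lies between zero and $c^{2l}\exp(y/20+5c^2)$. Moreover $|h-1|\le A\to0$. For large $n$ and $|y|\le s$ it follows that

$$W(y)\ge C^{-1}\exp(-s/10-\zeta^2-120\zeta'^2). \tag{4.11}$$

Similarly, any product obtained from $W$ by differentiating $p_\zeta$, $\bar\kappa$ and $\mathsf n$ a bounded number of times, with the variances anywhere in $[1-A,1+A]$, is bounded in absolute value by $C\Omega$, where

$$\Omega:=\exp(s/10+21\zeta^2-80\zeta'^2).$$

*Step 3 (one transition).*
Telescope $W^{(j)}-W^{(0)}$ into $m$ terms. Consider the term in which the factor containing $h(y_t)$ is changed, and view it as a function of $u=y_t$. It has the form

$$U(u)=\psi(u)\sum_i\xi_i\,\Phi\Big(\frac{u-u_j}b-i\Big).$$

Here $\psi$ is the smooth factor in which $u$ is the new value. Up to factors free of $u$, the function $\Phi(x)$ is the difference of the changed factor at the variances $1-A\chi(x)$ and $1+A\chi(x)$. It is supported in $(0,1)$. The same form persists after any $\partial_I$ in the other variables. If the sum of these variables is at most $s$, then

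$$\sup|\Phi|\cdot\max_{l\le r}\sup_{[0,R]}|\psi^{(l)}|\le CA\Omega .$$

The convolution $e_\gamma*(eU)$ vanishes below $u_j$. We claim that for $x\ge u_j$

$$|e_\gamma*(eU)|(x)\le CA\Omega\,b^\gamma(1+x)^r\Big(1+\frac{x-u_j}b\Big)^{-2}. \tag{4.12}$$

For $x-u_j\le2^{r+1}b$ this follows by integrating $e_\gamma$. Otherwise apply 4.9 to $u\mapsto e_\gamma(x-u)e(u)\psi(u)$. This gives the bound

$$CA\Omega\,b^{r+1}(x-u_j)^{\gamma-1-r}(1+x)^r,$$

and 4.12 follows because $r+1-\gamma\ge2$.

Now apply Lemma 1 (i), with $w=0$, to the other $m-1$ variables. It expresses the image of the term through the functions $e_\gamma*(eU)$. The summand $I=\emptyset$ is such a function itself. The other summands are integrals of their shifts, and by 2.3 the amount of the shift has a density at most $C(1+s)^m$ on $[0,s]$. Hence the two transition densities agree for $s<u_j$, and for $s\ge u_j$ they differ by at most

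$$CA\,b^\gamma\,\Omega\exp(-s/2)(1+s)^{r+m}\Big\{\Big(1+\frac{s-u_j}b\Big)^{-2}+b\Big\}. \tag{4.13}$$

*Step 4.*
For $s\ge u_j\ge R/2$ the function $e_{m/2}(s)$ is bounded away from zero. By 4.11 both transition densities are then at least

$$C^{-1}\exp(-3s/5-\zeta^2-120\zeta'^2).$$

Square 4.13, divide by this bound, and integrate over $s$ and $\zeta'$. The $\chi^2$-divergence of one transition, and hence its Kullback–Leibler divergence, is at most

$$CA^2b^{2\gamma+1}\exp(43\zeta^2)=CA^2b^m\exp(43\zeta^2).$$

Each $\zeta_k$ is a mixture of centred normal laws with variances in $[\rho-A,\rho+A]$. So $E\exp(43\zeta_k^2)$ is bounded, and the divergence between the two laws of $\zeta_1$ is bounded as well. The chain rule gives 4.10. ■

## Appendix A

The measures in the first proposition are the Dynkin–Lamperti overshoot laws of renewal theory.

**Proposition 1**

*For $0<a<1$ and $t>0$ let*

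$$\nu_t(dw):=\frac{\sin\pi a}{\pi}\,\frac{t^a}{w(w-t)^a}\,1_{\{w>t\}}\,dw .$$

*For $a=1$ or $t=0$ let $\nu_t:=\delta_t$. These are probability measures satisfying 2.3.*

**Proof:**

The cases $a=1$ and $t=0$ are immediate. Otherwise $t/w$ has the Beta$(a,1-a)$ law under $\nu_t$. For $u>t$, Euler's beta integral gives

$$\int_t^u\frac{(u-w)^{a-1}}{w(w-t)^a}\,dw=\int_0^1\frac{x^{-a}(1-x)^{a-1}}{ux+t(1-x)}\,dx=\frac\pi{\sin\pi a}\,u^{a-1}t^{-a}.$$

This is the first identity. Integrating it over $t$ gives $e*\int\nu_t\,dt=ue(u)=a\,e*e_1$, and injectivity of the convolution gives the second. ■

**Proposition 2**

*Let $\psi$ be integrable and vanish on $(x_0,\infty)$. If $\int\exp(\theta x)\psi(x)\,dx=O(\exp(-c\theta))$ as $\theta\to\infty$, for every $c$, then $\psi=0$ almost everywhere.*

**Proof:**

The function $\Psi(\theta):=\int\exp\{\theta(x-x_0)\}\psi(x)\,dx$ is analytic and bounded by $\|\psi\|_{L_1}$ in the right half-plane. For $c>0$ the function $\exp(c\theta)\Psi(\theta)$ is of exponential type and bounded on the imaginary and positive axes. Apply the Phragmén–Lindelöf principle in the two quadrants and then in the half-plane. It bounds this function by $\|\psi\|_{L_1}$. Letting $c\to\infty$ gives $\Psi=0$. ■

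**Proposition 3**

*(i) (FREEDMAN (1975), Theorem 1.6.) Let $n$ martingale differences be bounded by $B$ in absolute value, with conditional variances at most $v$. Their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2nv+2Bx)\}$.*

*(ii) (TSYBAKOV (2009), Theorem 2.5.) Let $P_0,\dots,P_M$, $M\ge2$, belong to parameters at mutual distance at least $2A$. Suppose that $KL(P_j,P_0)\le\frac1{10}\log M$ for all $j$. Then every estimator errs by at least $A$, under one of the $P_j$, with probability bounded below by a positive absolute constant.*

## Bibliography

[1] Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2009). Nonparametric adaptive estimation for integrated diffusions. *Stochastic Processes and their Applications*, **119**, 811–834.

[2] Cron, A. (1995). Uniform Consistency of Modified Kernel Estimators in Parametric ARCH-Models. Discussion Paper B-316, Sonderforschungsbereich 303, University of Bonn.

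[3] Deng, R., Shen, G. and Chan, N.H. (2026). Nonparametric GARCH: An Iterated Neural Estimator. arXiv:2611.04157.

[4] Drost, F.C. and Nijman, T.E. (1993). Temporal aggregation of GARCH processes. *Econometrica*, **61**, 909–927.

[5] Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, **50**, 987–1007.

[6] Freedman, D.A. (1975). On tail probabilities for martingales. *The Annals of Probability*, **3**, 100–118.

[7] Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *The Annals of Statistics*, **32**, 2223–2253.

[8] Gorenflo, R. and Hofmann, B. (1994). On autoconvolution and regularization. *Inverse Problems*, **10**, 353–373.

[9] Hansen, L.P., Scheinkman, J.A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. *Journal of Econometrics*, **86**, 1–32.

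[10] Härdle, W. and Tsybakov, A. (1997). Local polynomial estimators of the volatility function in nonparametric autoregression. *Journal of Econometrics*, **81**, 223–242.

[11] Linton, O. and Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. *Econometric Theory*, **18**, 420–468.

[12] Masry, E. and Tjøstheim, D. (1995). Nonparametric estimation and identification of nonlinear ARCH time series. *Econometric Theory*, **11**, 258–289.

[13] Meddahi, N. and Renault, E. (2004). Temporal aggregation of volatility models. *Journal of Econometrics*, **119**, 355–379.

[14] Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statistics & Probability Letters*, **77**, 1091–1097.

[15] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, **10**, 1040–1053.

[16] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

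[17] Whitney, H. (1943). Differentiable even functions. *Duke Mathematical Journal*, **10**, 159–160.
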